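# Credible Sets for Convex Identified Sets: Frequentist Coverage at Typical Parameter Values without Differentiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao and Simoni showed that their credible set for a convex identified set is also a confidence set, provided that the support function is differentiable in a reduced-form parameter $\phi$ of fixed dimension. Such results can fail at kinks. We prove that the failure is confined to a small set of parameter values, uniformly over models, even when there is a kink near every value.

We consider moment inequalities that are jointly convex in the structural parameter $\theta$ and in $\phi$, with a shift-equivariant and approximately normal posterior for $\phi$. We give a finite-sample bound on the fraction of values of $\phi$ at which the Hausdorff credible ball departs from its nominal coverage, among those at which the sampling error of the set is nondegenerate. The bound needs no constraint qualification, and it involves neither the dimension of $\theta$ nor the number of inequalities. For normal data with known covariance and $p=\dim(\phi)$, the exceptional set has vanishing standard Gaussian measure if $p(\log n)^4=o(n)$. This is sharp up to the logarithm: whenever $p/n\to\infty$, there are linear models in which the 95% ball eventually has average coverage below 83%. For the Bayesian bootstrap, a fourth-moment bound and $p^{7/2}=o(n)$ suffice.

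Under a uniform Slater condition and $p^5(\log n)^8=o(n)$, the coverage result extends to inequalities that are convex only in $\theta$ and uniformly smooth in $\phi$. The proof replaces the delta method by a dimension-free velocity averaging inequality.

## 1 Introduction

In a moment inequality model, the data identify a reduced-form parameter $\phi$, and economic theory maps it to an identified set $\Theta(\phi)$. Bayesian inference on this set is simple. One draws $\phi$ from its posterior, computes $\Theta(\phi)$, and reports a Hausdorff ball around $\Theta(\hat\phi)$ that contains 95% of the draws. Liao and Simoni (2013, 2019) proposed this Bayesian credible set (BCS). They derived its frequentist validity from a Bernstein–von Mises theorem for the support function, and they emphasized two further goals: validity across data generating processes, and high-dimensional applications.

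Their argument requires a linear expansion of the support function in $\phi$, uniformly over all directions. This is an obstacle to both goals. A model with many inequalities can have a kink, in some direction, within sampling error of every value of $\phi$. Even in their interval regression example, the expansion fails at every value once there are two regressors. The existing theory does not say whether the BCS can be trusted in such models.

This paper shows that in convex models it can be trusted at most parameter values. For jointly convex models with normal data, it also determines, up to a logarithm, how large the dimension of $\phi$ may be. The posterior of the support function need not be close to normal, and no limit distribution need exist. The posterior of the *Hausdorff distance* nevertheless matches the sampling distribution of that distance.

The literature has treated nondifferentiability in two ways. The first is to exclude it. The coverage results of Kline and Tamer (2016) and Giacomini and Kitagawa (2021) rest on normal approximations or differentiability, and Kitagawa, Montiel Olea, Payne and Velez (2020) show what goes wrong at a kink. The second is to change the procedure, as in Dümbgen (1993), Hong and Li (2018), Chen, Christensen and Tamer (2018), Fang and Santos (2019) and Gafarov (2019). In related Bayesian work, Moon and Schorfheide (2012) study credible sets for $\theta$ itself, and Tamer and Walker (2026) prove posterior consistency with an infinite-dimensional reduced form. High-dimensional bootstrap theory covers maxima of averages (Chernozhukov, Chetverikov and Kato 2017) and subvector tests with many inequalities (Belloni, Bugni and Chernozhukov 2018).

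The closest results concern generic validity. Putter and van Zwet (1996) and Beran (1997) showed that, for a fixed statistic with a limit law, the bootstrap fails only on a small set of parameters. Cho and Russell (2024) perturb a linear program of fixed dimension at random so that its scalar value can be bootstrapped. Our main result concerns the whole set, is uniform over models, and allows the dimension to grow. Taking the worst case over models and an average over inputs follows the smoothed analysis of Spielman and Teng (2004). Our main tool adapts the averaging lemma of Golse, Lions, Perthame and Sentis (1988). The idea of applying that lemma to indicators of level sets comes from Lions, Perthame and Tadmor (1994).

Section 2 summarizes the results, and Section 3 describes the model and the posterior. Section 4 gives the main theorem and its sharpness. Section 5 treats estimated coefficients, and Section 6 concludes. The proofs are in the appendix.

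## 2 Highlights of the Results

**Coverage without linearization.** Theorem 4.1 is a finite-sample statement about every jointly convex model. Outside a small set of values of $\phi_0$, the BCS has nearly exact coverage at all levels simultaneously, unless the sampling error of the set is degenerate. Bayes' rule alone would only control coverage averaged over a proper prior, where over- and undercoverage can cancel. Our bound holds at each non-exceptional $\phi_0$.

**The dimension threshold.** In the normal model with standard Gaussian weight, the exceptional set is negligible if $p(\log n)^4=o(n)$. It need not be negligible if $p/n\to\infty$ (Theorem 4.2).

**Projection and subset inference.** Theorem 4.1 holds for any set of directions. It therefore covers the identified set of any subvector, with arbitrarily many nuisance components.

**Estimated coefficients.** Theorem 5.1 treats inequalities that are convex only in $\theta$, under Slater's condition, smoothness in $\phi$ and a stronger restriction on $p$. Neither the support points nor the Lagrange multipliers need be unique.

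## 3 General Setup

### 3.1 The Model

Let $\Theta\subset\mathbb R^d$ be convex and compact, with diameter at most $D$. For $\phi\in\mathbb R^p$ and an arbitrary index set $I$, let
$$
\Theta(\phi)=\{\theta\in\Theta:\Psi_i(\theta,\phi)\le0\text{ for all }i\in I\},\qquad \Phi=\{\phi:\Theta(\phi)\ne\emptyset\}.
$$
The support function is $S_\phi(\nu)=\sup_{\theta\in\Theta(\phi)}\nu^T\theta$. Given a nonempty set $\mathcal V$ of unit vectors, define
$$
\rho(\phi,\phi')=\sup_{\nu\in\mathcal V}|S_\phi(\nu)-S_{\phi'}(\nu)|,
$$
with $\rho=\infty$ if either set is empty. When $\mathcal V$ is the whole sphere, $\rho$ is the Hausdorff distance between the convex sets $\Theta(\phi)$ and $\Theta(\phi')$. When $\mathcal V$ is the sphere of a subspace, it is the Hausdorff distance between their projections.

**Assumption 3.1.** Each $\Psi_i$ is continuous and jointly convex in $(\theta,\phi)$.

**Example 3.1** (Separable inequalities). The assumption holds for $\Psi_i=g_i(\theta)-c_i^T\phi$ with $g_i$ convex and continuous. This includes interval-censored means, intersection bounds, and all linear systems with known coefficients and estimated right-hand sides.

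**Example 3.2** (Kinks everywhere). Let $p=1$ and $d=n$, let $\Theta$ be the unit $\ell_1$ ball, and impose $\theta_j\le1-\frac12|\phi-j/n|$ for $j\le n$. Assumption 3.1 holds. For $\phi\in[0,1]$, the support function in the $j$th coordinate direction is $1-\frac12|\phi-j/n|$. Every $\phi_0\in(0,1)$ is thus within $1/n$ of a kink. In the corresponding direction, a normal posterior for $\phi$ gives an asymptotically folded normal posterior for the support function.

**Example 3.3** (Interval regression). Let $\Theta(\phi)=\{\theta:\phi_1\le\phi_2\theta\le\phi_3\}$, with $d\ge2$, $\phi_2$ invertible, $\phi_1<\phi_3$, and the set interior to $\Theta$. Then
$$
S_\phi(\nu)=\tfrac12\nu^T\phi_2^{-1}(\phi_1+\phi_3)+\tfrac12\sum_i|(\nu^T\phi_2^{-1})_i|\,(\phi_3-\phi_1)_i .
$$
If $\nu^T$ is proportional to the first row of $\phi_2$, the terms with $i\ge2$ are at their kinks. So at every such $\phi$, the support function is nondifferentiable in $\phi$ for some $\nu$. This model is not jointly convex, and it is treated in Section 5.

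### 3.2 The posterior of $\phi$

Let $\gamma=\mathcal N(0,I_p)$. For a probability measure $\mu$, let $d_c(\mu)$ be the supremum of $|\mu(C)-\gamma(C)|$ over convex Borel sets $C$. We standardize the asymptotic covariance to be the identity. A linear change of coordinates preserves Assumption 3.1.

**Assumption 3.2.** The estimator is $\hat\phi=\phi_0+V/\sqrt n$, the posterior law of $\sqrt n(\phi-\hat\phi)$ is $\lambda_n$, and:

(i) the joint law of $(V,\lambda_n)$ does not depend on $\phi_0$;

(ii) $E|v^TV|\le1$ and $E\int|v^Tw|\,\lambda_n(dw)\le1$ for every unit vector $v$;

(iii) for a number $\Delta_n$, we have $d_c(\text{law of }V)\le\Delta_n$ and $P(d_c(\lambda_n)>\Delta_n)\le\Delta_n$.

The leading case is $X_i=\phi_0+U_i$, where the $U_i$ are i.i.d. with mean zero and identity covariance, and $\hat\phi$ is the sample mean. For normal errors and a flat prior, the assumption holds with $\Delta_n=0$. We call this the *normal model*.

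When the law of $U_i$ is unknown, one can use the Bayesian bootstrap, which is the Dirichlet process posterior with prior mass sent to zero. It does not require knowledge of the covariance.

**Lemma 3.1.** *The Bayesian bootstrap satisfies Assumption 3.2. If $E\|U_1\|^4=O(p^2)$ and $p^{7/2}=o(n)$, one can take $\Delta_n\to0$.*

## 4 Bayesian Credible Sets

### 4.1 Frequentist coverage probability

Write $X^n$ for the data, and put
$$
R_n=\rho(\hat\phi,\phi_0),\qquad \hat F_n(s)=P(\rho(\phi,\hat\phi)\le s\mid X^n),\qquad q_\tau=\inf\{s\ge0:\hat F_n(s)\ge1-\tau\}.
$$
The BCS is the ball of radius $q_\tau$ around $\Theta(\hat\phi)$. It covers the true set when $R_n\le q_\tau$.

When $\mathcal V$ is the whole sphere, this event implies the two-sided inclusion of Liao and Simoni. That is, $\Theta(\phi_0)$ lies in the $q_\tau$-envelope of $\Theta(\hat\phi)$, and it contains every point whose $q_\tau$-ball lies in $\Theta(\hat\phi)$. Our lower bounds on coverage therefore apply to that inclusion too.

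To measure sets of parameter values, fix a probability distribution $\omega$ on $\mathbb R^p$ whose density, also written $\omega$, has finite total variation $J$. For a smooth density, $J=\int\|\nabla\omega\|$. We have $J\le\sqrt p$ for a normal distribution with identity covariance, and $J=p/r$ for the uniform distribution on a ball of radius $r$. The weight $\omega$ plays no part in the procedure.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $0<\eta\le D$. Put*
$$
\Lambda=1+\log\frac{pD}{\eta},\qquad e_n=C\left\{\Big(\frac{J^2\Lambda^4}{n}\Big)^{1/24}+\Delta_n\right\},
$$
*where $C$ is a universal constant. There is a Borel set $\mathcal E$ with $\omega(\mathcal E)\le e_n$ such that the following hold for every $\phi_0\in\Phi\setminus\mathcal E$.*

*(i) With probability at least $1-e_n$,*
$$
\sup_{s\ge\eta}|\hat F_n(s)-P_{\phi_0}(R_n\le s)|\le e_n .
$$

*(ii) For every $\tau\in(0,1)$,*
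$$
|P_{\phi_0}(R_n\le q_\tau)-(1-\tau)|\le e_n+P_{\phi_0}(R_n\le\eta).
$$

*(iii) For every $\tau\in(0,1)$,*
$$
P_{\phi_0}(R_n\le\max\{q_\tau,\eta\})\ge1-\tau-e_n .
$$

*(iv) Suppose that $\mathcal V$ is the whole sphere and that $\Psi_i(\theta_0,\phi_0)=0$ for some $i$ and some $\theta_0\in\Theta(\phi_0)$. Suppose also that $\Psi_i$ is $K$-Lipschitz in $\theta$, and that $\Psi_i(\theta_0,\cdot)$ has a subgradient at $\phi_0$ of norm at least $1/K$. Then*
$$
P_{\phi_0}(R_n\le\eta)\le e_n+K^2\eta\sqrt n .
$$

**Remark 4.1.** Exact coverage needs some nondegeneracy, since a set that does not depend on $\phi$ is always covered. The tolerance $\eta$ enters $e_n$ only through a logarithm, so it can be far below the sampling error. By (iv), one binding estimated inequality is enough. By (iii), no nondegeneracy is needed for validity if the radius is rounded up to $\eta$.

Substituting the two values of $J$ given above yields the following.

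**Corollary 4.1.** *Consider any sequence of models satisfying Assumptions 3.1 and 3.2, with $p\le n$ and $\Delta_n\to0$. Take $\eta=D/n^2$. Then $e_n\to0$ in each of these cases:*

*(a) $\omega$ is normal with any mean and identity covariance, and $p(\log n)^4=o(n)$;*

*(b) $\omega$ is uniform on a ball with any center and radius $r_n$, and $p(\log n)^2=o(r_n\sqrt n)$.*

**Remark 4.2.** Part (b) limits how far the known failures of uniformity can extend. For fixed $p$, the exceptional values fill a vanishing fraction of *every* ball whose radius is of larger order than $(\log n)^2/\sqrt n$. This includes balls centered at kinks.

**Remark 4.3.** The proof runs as follows. Move along a straight line in $\phi$-space by equal steps. By convexity, the amount by which the set retreats in one step increases along the line, and the amount by which it advances decreases. This monotonicity is a form of regularity, but only along the direction of the step. The posterior averages over all directions. A Fourier argument, with constants free of the dimension, shows that this average varies slowly in every direction. Hence the law of the distance is almost the same at $\hat\phi$ as at $\phi_0$.

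### 4.2 Sharpness of the dimension condition

**Theorem 4.2.** *Consider the normal model with $p/n\to\infty$, let $\omega=\gamma$, and fix $\tau\in(0,1)$. There is a sequence of models with scalar $\theta$ and finitely many inequalities $\theta+g_j^T\phi\le0$ such that, for the Hausdorff distance,*
$$
\omega(\Phi)\to1,\qquad \int P_{\phi_0}(R_n\le D/n^2)\,\omega(d\phi_0)\to0,
$$
*and*
$$
\limsup_n\int P_{\phi_0}(R_n\le q_\tau)\,\omega(d\phi_0)\le\int_0^\infty e^{-u-\sqrt{tu}}\,du,\qquad t=-\log(1-\tau).
$$
*For $\tau=0.05$, the right-hand side is less than $0.83$.*

In these models the coverage error is bounded away from zero on a set of non-vanishing weight, although the sampling error is nondegenerate.

## 5 Models with Estimated Coefficients

In this section, $\rho$ is the full Hausdorff distance, and Assumption 3.1 is dropped.

**Assumption 5.1.** For a constant $K\ge1$, the diameter of $\Theta$ is at most $K$. Each $\Psi_i$ is convex and continuous in $\theta$ and differentiable in $\phi$, with $\|\nabla_\phi\Psi_i\|\le K$ and
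$$
\|\nabla_\phi\Psi_i(\theta,\phi)-\nabla_\phi\Psi_i(\theta',\phi')\|\le K(\|\theta-\theta'\|+\|\phi-\phi'\|).
$$

This covers Example 3.3. Let $\Phi_K$ be the set of $\phi$ for which some $\bar\theta\in\Theta$ satisfies $\sup_i\Psi_i(\bar\theta,\phi)\le-1/K$.

**Theorem 5.1.** *Consider a sequence of models satisfying Assumptions 3.2 and 5.1 with $K$ fixed. Suppose that $\Delta_n\to0$, $J=O(\sqrt p)$ and $p^5(\log n)^8=o(n)$. There are numbers $e_n\to0$, depending only on $(K,p,n,J,\Delta_n)$, such that*
$$
\sup_{\tau\in(0,1)}|P_{\phi_0}(R_n\le q_\tau)-(1-\tau)|\le e_n+P_{\phi_0}(\sqrt nR_n\le e_n)\tag{5.1}
$$
*for all $\phi_0\in\Phi_K$ outside a set of $\omega$-measure at most $e_n$.*

For a single fixed model, equivariance and differentiability in $\phi$ can both be removed. The next statement has no rate and no uniformity over models. It is a short consequence of Kirchheim's (1994) metric differentiation theorem.

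**Theorem 5.2.** *Fix a model in which each $\Psi_i$ is convex and continuous in $\theta$, and Lipschitz in $\phi$ uniformly in $(i,\theta)$. For Lebesgue-almost every $\phi_0$ such that $\inf_{\theta\in\Theta}\sup_i\Psi_i(\theta,\phi_0)<0$, there is a seminorm $\|\cdot\|_{\phi_0}$ with the following property.*

*Suppose that $\sqrt n(\hat\phi-\phi_0)$ converges in law to $Z\sim\mathcal N(0,\Sigma)$, with $\Sigma$ nonsingular, and that the posterior of $\sqrt n(\phi-\hat\phi)$ converges weakly in probability to the same law. Then the sampling law of $\sqrt nR_n$ and, in probability, the posterior law of $\sqrt n\rho(\phi,\hat\phi)$ converge to the law of $\|Z\|_{\phi_0}$. If the seminorm is not identically zero, the coverage of the BCS tends to $1-\tau$.*

**Remark 5.1.** The exceptional set depends only on the model. When $\phi$ is a vector of means, the convergence conditions hold for a Dirichlet process posterior whose base measure has a finite mean, under every distribution with finite nonsingular covariance. This follows from Lo (1987), since the base measure contributes only $O_p(1/n)$ to a draw. Theorem 5.2 thus applies to the procedure that Liao and Simoni implement.

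## 6 Conclusion

In convex moment inequality models, a linear expansion of the support function is not needed for the Hausdorff credible ball to have correct coverage at typical parameter values. For jointly convex models with normal data, this holds until the dimension of the reduced form is nearly as large as the sample size, and it can fail beyond that point.

The results do not assert coverage at every parameter value. Economic restrictions may place the truth exactly at a kink, and methods designed for kinks are then needed. The exponent $1/24$ has not been optimized, and the bound is not meant as a numerical guarantee. We do not claim that the dimension conditions in Lemma 3.1 and Theorem 5.1 are sharp.

## Appendix

## A Distances Generated by Convex Functions

Let $\Phi\subset\mathbb R^p$ be closed and convex, and let $(G_\nu)$ be a countable family of convex Borel functions on $\Phi$. Suppose that
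$$
\rho(x,y)=\sup_\nu|G_\nu(x)-G_\nu(y)|\le D\qquad(x,y\in\Phi),
$$
and set $\rho=\infty$ for other pairs. Define $R_n$, $\hat F_n$ and $q_\tau$ from this $\rho$. Throughout, $\varepsilon=n^{-1/2}$, $0<\eta\le D$, and $C$ denotes universal constants.

Put
$$
A(x,w)=\sup_\nu\big(G_\nu(x+\varepsilon w)-G_\nu(x)\big)_+
$$
if $x$ and $x+\varepsilon w$ are in $\Phi$, and $A(x,w)=\infty$ otherwise. Let
$$
N(x,w)=\max\{A(x,w),A(x,-w)\},\qquad F_x(s)=\gamma\{w:N(x,w)\le s\}.
$$
Thus $F_x\equiv0$ for $x\notin\Phi$.

**Proposition A.1.** *Let Assumption 3.2 hold, and put $e=C\{(J^2\Lambda^4/n)^{1/24}+\Delta_n\}$. For all $x\in\Phi$ outside a Borel set of $\omega$-measure at most $e$, we have $F_x(D)\ge1-e$ and*
$$
\sup_{s\ge\eta}|P_x(R_n\le s)-F_x(s)|\le e,\qquad P_x\Big(\sup_{s\ge\eta}|\hat F_n(s)-F_x(s)|>e\Big)\le e .
$$

The rest of this appendix proves the proposition. All the distribution functions in it are constant on $[D,\infty)$, so it suffices to consider $s\in[\eta,D]$.

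### A.1 Elementary facts

For $x\in\Phi$, the functions $A(x,\cdot)$ and $N(x,\cdot)$ are convex and vanish at zero.

On a line $z+tw$, write
$$
a(t)=A(z+tw,w),\qquad b(t)=A(z+tw,-w).
$$
Increments of a convex function are nondecreasing. Hence, on the interval $\{t:z+tw\in\Phi\}$, the function $a$ is nondecreasing and $b$ is nonincreasing. Both are infinite off this interval. In particular,
$$
\rho(x,x+\varepsilon w)=\max\{A(x,w),A(x+\varepsilon w,-w)\}\le N(x,w).\tag{A.1}
$$

For $0<u\le1/2$, convexity gives $(1-u)\{N(x,\cdot)\le s\}\subset\{N(x,\cdot)\le(1-u)s\}$. By Pinsker's inequality, the total variation distance between $\mathcal N(0,(1-u)^2I_p)$ and $\gamma$ is at most $u\sqrt p$. Therefore
$$
F_x(s)-F_x(s-h)\le2\sqrt p\,h/s\qquad(s,h>0),\tag{A.2}
$$
the case $h>s/2$ being trivial. So $F_x$ is continuous on $(0,\infty)$.

Let $J(w)$ be the total mass of the derivative of $\omega$ along $w$, which is $\int|w^T\nabla\omega|$ for smooth $\omega$. By Assumption 3.2(ii), its expectation is at most $J$ when $w$ is $V$, a draw from $\lambda_n$, or a draw from $\gamma$. We have
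$$
\int\big|\sqrt{\omega(x+w)}-\sqrt{\omega(x)}\big|^2dx\le\int|\omega(x+w)-\omega(x)|\,dx\le J(w).\tag{A.3}
$$
Also, if $g\ge0$ and $\int g(z+tw)\,dt\le\ell$ for every $z$, then
$$
\int g(x+v)\,\omega(x)\,dx\le\tfrac12\ell J(w)\qquad\text{for every }v.\tag{A.4}
$$
Indeed, on almost every line parallel to $w$, the essential supremum of $\omega$ is at most half its variation on that line. Integrating over the lines gives (A.4). For nonsmooth $\omega$, this uses the slicing of functions of bounded variation (Ambrosio, Fusco and Pallara 2000, Section 3.11).

The set $\{x\in\Phi:x+\varepsilon w\notin\Phi\text{ or }x-\varepsilon w\notin\Phi\}$ meets each line $z+tw$ in a set of $t$-measure at most $2\varepsilon$. So (A.4) gives
$$
\int_\Phi(1-F_x(D))\,\omega(dx)\le\varepsilon J.\tag{A.5}
$$

### A.2 Windows

Fix $\delta\in(0,1/4]$, and put $M=2\lceil(2/\delta)\log(1/\delta)\rceil$. Let $\mathcal H$ consist of the numbers $2D,D,D/2,\dots$, ending with the first that is at most $\delta\eta/(2\sqrt p)$. Then
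$$
B:=M|\mathcal H|\le C\Lambda\delta^{-1}\log^2(1/\delta)\le C\Lambda\delta^{-2}.\tag{A.6}
$$
For $h\in\mathcal H$ and $j\in\mathbb Z$, define
$$
u_{h,j}(x,w)=\mathbf 1\big\{A(x,w)\text{ and }A(x,-w)\text{ both lie in }((j-M)h,\,jh]\big\}.
$$
Regard $u=(u_{h,j})$ as a vector in $\ell_2$, and put $\bar u(x)=\int u(x,w)\,\gamma(dw)$.

**Lemma A.1.** *For every $(z,w)$, each coordinate of $t\mapsto u(z+tw,w)$ is the indicator of an interval. At most $B$ coordinates are not identically zero.*

*Proof.* The first claim follows from the monotonicity of $a$ and $b$. For the second, suppose that $u_{h,j}=1$ at $t$ and $u_{h,j'}=1$ at $t'$, with $j<j'$. If $t\le t'$, then $(j'-M)h<b(t')\le b(t)\le jh$. If $t'<t$, the same chain holds with $a$ in place of $b$. So $j'-j<M$, and at most $M$ indices occur for each $h$. ∎

**Lemma A.2.** *If $s\in[\eta,D]$ and $F_x(s)>\delta$, there are $h\in\mathcal H$ and $j\in\mathbb Z$ such that*
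$$
jh\le s,\qquad F_x(jh)\ge F_x(s)-\delta,\qquad\gamma\{A(x,\cdot)\le(j-M)h\}\le\delta .
$$

*Proof.* Let $h$ be the largest element of $\mathcal H$ with $F_x(s)-F_x(s-h)\le\delta$. The smallest element qualifies by (A.2). The element $2D$ does not, because $F_x(s-2D)=0$. Hence $F_x(s)-F_x(s-2h)>\delta$. The choice $j=\lfloor s/h\rfloor$ satisfies the first two claims.

Let $H(t)=\gamma\{A(x,\cdot)\le t\}$. If $N(x,w)\in(s-2h,s]$, then one of $A(x,\pm w)$ lies in that interval. By the symmetry of $\gamma$, we get $H(s)-H(s-2h)>\delta/2$, and so $H(s-2h)\le(1-\delta/2)H(s)$.

The epigraph of $A(x,\cdot)$ is convex, and marginals of log-concave functions are log-concave (Prékopa 1973). Thus $H$ is log-concave, which gives
$$
H((j-M)h)\le H(s-Mh)\le(1-\delta/2)^{M/2}\le\delta.\qquad∎
$$

For the pair $(h,j)$ of Lemma A.2, we have $\bar u_{h,j}(x)\ge F_x(s)-3\delta$. We also have $\bar u_{h,j}(y)\le F_y(s)$ for every $y$. Hence $F_x(s)-F_y(s)\le3\delta+\|\bar u(x)-\bar u(y)\|$. This is trivially true when $F_x(s)\le\delta$ as well. Exchanging $x$ and $y$ gives
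$$
\sup_{s\ge\eta}|F_x(s)-F_y(s)|\le3\delta+\|\bar u(x)-\bar u(y)\|\qquad(x,y\in\mathbb R^p).\tag{A.7}
$$

### A.3 Averaging over directions

**Lemma A.3.** *If $\varepsilon J\le1$, then*
$$
\int E\|\bar u(x+\varepsilon V)-\bar u(x)\|^2\,\omega(dx)\le CB\sqrt{\varepsilon J}.
$$

*Proof.* Let $f(x,w)=\sqrt{\omega(x)}\,u(x,w)$. Write $\|\cdot\|_2$ for the norm of $L^2(dx\otimes\gamma;\ell_2)$, and use a bar for the average over $w\sim\gamma$. Lemma A.1 gives $\|u\|^2\le B$, so $\|f\|_2^2\le B$.

By the same lemma, the integral of $\|u(x+tw,w)-u(x,w)\|^2$ along any line in direction $w$ is at most $2B|t|$. Hence (A.3) and (A.4) give
$$
\iint\|f(x+tw,w)-f(x,w)\|^2\,dx\,\gamma(dw)\le4BJ|t| .
$$
For $T>0$, let $f_T(x,w)=T^{-1}\int_0^Tf(x+tw,w)\,dt$. By Jensen's inequality,
$$
\|\bar f_T-\bar f\|_2^2\le4BJT.\tag{A.8}
$$

Let $\mathcal F$ be the unitary Fourier transform in $x$. Then $\mathcal Ff_T(\xi,w)=\psi(T\xi^Tw)\,\mathcal Ff(\xi,w)$, where $\psi(r)=\int_0^1e^{irt}dt$ satisfies $\int|\psi|^2=2\pi$. Under $\gamma$, the variable $T\xi^Tw$ has density at most $(\sqrt{2\pi}\,T\|\xi\|)^{-1}$. The Cauchy–Schwarz inequality in $w$ therefore yields
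$$
\|\mathcal F\bar f_T(\xi)\|^2\le\frac{\sqrt{2\pi}}{T\|\xi\|}\int\|\mathcal Ff(\xi,w)\|^2\,\gamma(dw).
$$
Since $|e^{ir}-1|^2\le2|r|$, we have $E|e^{i\varepsilon\xi^TV}-1|^2\le2\varepsilon\|\xi\|$. Plancherel's theorem now gives
$$
E\|\bar f_T(\cdot+\varepsilon V)-\bar f_T\|_2^2\le2\sqrt{2\pi}\,B\varepsilon/T.\tag{A.9}
$$
With $T=\sqrt{\varepsilon/J}$, (A.8) and (A.9) imply $E\|\bar f(\cdot+\varepsilon V)-\bar f\|_2^2\le CB\sqrt{\varepsilon J}$.

Finally, for $y=x+\varepsilon V$,
$$
\omega(x)\|\bar u(y)-\bar u(x)\|^2\le2\|\bar f(y)-\bar f(x)\|^2+2B\big|\sqrt{\omega(y)}-\sqrt{\omega(x)}\big|^2 .
$$
By (A.3), the last term contributes at most $2B\varepsilon J\le2B\sqrt{\varepsilon J}$. ∎

### A.4 From $N$ to the distance

Let $Y$ be the set of pairs $(x,w)$ such that, for some $h\in\mathcal H$ and $j\in\mathbb Z$,
$$
(j-M)h<A(x,w)\le jh\qquad\text{and}\qquad A(x+\varepsilon w,-w)\le jh<A(x,-w).\tag{A.10}
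$$
Write $Y_x=\{w:(x,w)\in Y\}$.

**Lemma A.4.** *(a) For every $(z,w)$, the set $\{t:(z+tw,w)\in Y\}$ has measure at most $3B\varepsilon$.*

*(b) For every $x$ and every probability measure $\mu$,*
$$
\sup_{s\ge\eta}\big|\mu\{w:\rho(x,x+\varepsilon w)\le s\}-F_x(s)\big|\le3\delta+2d_c(\mu)+\mu(Y_x)+1-F_x(D).
$$

*Proof.* (a) Fix $h$, and suppose that (A.10) holds at $(t,j)$ and at $(t',j')$, with $j\le j'$. Then $b(t')>j'h\ge b(t+\varepsilon)$, so $t'<t+\varepsilon$.

If $j=j'$, symmetry gives $|t-t'|<\varepsilon$. Thus each index accounts for measure at most $\varepsilon$. If $j'\ge j+M$, then $a(t')>jh\ge a(t)$. So $t'>t$, and again $|t-t'|<\varepsilon$.

Now fix one pair $(t_0,j_0)$ satisfying (A.10), if any exists. Every other such pair has $|t-t_0|<\varepsilon$ or $|j-j_0|<M$. The total measure is at most $2\varepsilon+(2M-1)\varepsilon\le3M\varepsilon$. Sum over $h$.

(b) By (A.1) and the convexity of $\{N(x,\cdot)\le s\}$, the $\mu$-probability is at least $F_x(s)-d_c(\mu)$.

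The upper bound is trivial if $F_x(s)+2\delta>F_x(D)$. Otherwise, choose $s'\in[s,D]$ with $F_x(s')=F_x(s)+2\delta$, and apply Lemma A.2 at $s'$. Since $F_x(jh)>F_x(s)$, we have $s<jh\le s'$. By (A.1),
$$
\{w:\rho(x,x+\varepsilon w)\le s\}\subset\{N(x,\cdot)\le jh\}\cup\{A(x,\cdot)\le(j-M)h\}\cup Y_x .
$$
The first two sets on the right are convex. Their Gaussian measures are at most $F_x(s)+2\delta$ and $\delta$, respectively. ∎

### A.5 Proof of Proposition A.1

Take $\delta=(J^2\Lambda^4/n)^{1/24}$. We may assume $\delta\le1/4$, since otherwise the claim is trivial. Then $\Lambda\sqrt{\varepsilon J}=\delta^6$, so $\varepsilon J\le1$. By (A.6), $B\sqrt{\varepsilon J}\le C\delta^4$. Define
$$
g(x)=E\|\bar u(x+\varepsilon V)-\bar u(x)\|^2+P(V\in Y_x)+E\lambda_n(Y_{x+\varepsilon V})+1-F_x(D).
$$
Lemma A.3 bounds the integral of the first term, and (A.5) bounds the integral of $1-F_x(D)$ over $\Phi$. For the two terms involving $Y$, Assumption 3.2(i) allows us to integrate over $x$ first. Lemma A.4(a) and (A.4) then bound each by $\frac32B\varepsilon J$. Hence $\int_\Phi g\,d\omega\le C\delta^4$, and the set $\mathcal E=\{x\in\Phi:g(x)>\delta^3\}$ has $\omega(\mathcal E)\le C\delta$.

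Let $x\in\Phi\setminus\mathcal E$. Then $F_x(D)\ge1-\delta^3$. Lemma A.4(b), with $\mu$ the law of $V$, gives the claim about $R_n$.

Put $y=x+\varepsilon V$. By Markov's inequality, with probability at least $1-2\delta-\Delta_n$,
$$
\|\bar u(y)-\bar u(x)\|\le\delta,\qquad\lambda_n(Y_y)\le\delta,\qquad d_c(\lambda_n)\le\Delta_n .
$$
On this event, (A.7) gives $\sup_{s\ge\eta}|F_y(s)-F_x(s)|\le4\delta$, and hence $1-F_y(D)\le5\delta$. Applying Lemma A.4(b) at $y$ with $\mu=\lambda_n$, we conclude that $\sup_{s\ge\eta}|\hat F_n(s)-F_x(s)|\le13\delta+2\Delta_n$. ∎

## B Proofs for Sections 3 and 4

**Lemma B.1.** *Let $F$ be nondecreasing and continuous on $[\eta,\infty)$, with $\sup F\ge1-e$. Suppose that $|P(R_n\le s)-F(s)|\le e$ for $s\ge\eta$. Suppose also that the event $\Omega=\{\sup_{s\ge\eta}|\hat F_n(s)-F(s)|\le e\}$ has probability at least $1-e$. Then, for every $\tau\in(0,1)$,*
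$$
|P(R_n\le q_\tau)-(1-\tau)|\le3e+P(R_n\le\eta),\qquad P(R_n\le\max\{q_\tau,\eta\})\ge1-\tau-3e .
$$

*Proof.* If $F(\eta)\ge1-\tau-e$, then $P(R_n\le\eta)\ge1-\tau-2e$, and both lower bounds follow. Otherwise, let $s_-=\sup\{s\ge\eta:F(s)<1-\tau-e\}$. On $\Omega$ we have $q_\tau\ge s_-$. Either $s_-=\infty$ or $F(s_-)=1-\tau-e$. In both cases, $P(R_n\le q_\tau)\ge1-\tau-3e$.

If $F$ never reaches $1-\tau+e$, then $\tau\le2e$, and the upper bound is trivial. Otherwise, let $s_+\ge\eta$ be the first point at which $F\ge1-\tau+e$. On $\Omega$ we have $q_\tau\le s_+$, so $P(R_n\le q_\tau)\le P(R_n\le s_+)+e$. Either $s_+=\eta$ or $F(s_+)=1-\tau+e$, and each case gives the bound. ∎

### Proof of Theorem 4.1

The graph of $\phi\mapsto\Theta(\phi)$ is closed and convex, and $\Theta$ is compact. So $\Phi$ is closed and convex, and $G_\nu(\phi)=-S_\phi(\nu)$ is convex and lower semicontinuous on $\Phi$, with oscillation at most $D$. By continuity in $\nu$, we may replace $\mathcal V$ by a countable dense subset. Parts (i)–(iii) now follow from Proposition A.1 and Lemma B.1.

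For (iv), let $v$ be the subgradient. Every $\theta\in\Theta(\phi_0+\varepsilon w)$ satisfies
$$
0\ge\Psi_i(\theta,\phi_0+\varepsilon w)\ge\varepsilon v^Tw-K\|\theta-\theta_0\| .
$$
Thus $A(\phi_0,w)\ge\operatorname{dist}(\theta_0,\Theta(\phi_0+\varepsilon w))\ge\varepsilon v^Tw/K$. It follows that $N(\phi_0,w)\ge\varepsilon|v^Tw|/K$, and so $F_{\phi_0}(\eta)\le K^2\eta\sqrt n$. Proposition A.1 completes the proof. ∎

### Proof of Theorem 4.2

Since $p/n\to\infty$, we can choose integers $m=m_n$ with
$$
n=o(\log m),\qquad\log m=o\big(\min\{\sqrt{pn},\,n^2\}\big).
$$
Let $Q$ be the standard normal upper tail function, and define $\beta$ by $mQ(\beta)=1$. Then $\beta^2\sim2\log m$.

Draw $g_1,\dots,g_m$ independently from $\gamma$. Put $G(\phi)=\max_jg_j^T\phi$, $D=2\beta\sqrt p$ and $\Theta=[-D,0]$. Whenever $0\le G(\phi)\le D$, the identified set is $[-D,-G(\phi)]$. We first average over this random model.

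Let $x\sim\gamma$ be the true value and $y=x+\varepsilon V$ the estimate. For a fixed $l$, let $z_i=y+\varepsilon W_i$, $i\le l$, be independent posterior draws.

*Step 1: geometry of the points.* We have $\|y\|^2-\|x\|^2=p/n+O_p(\sqrt{p/n})$ and $\|x\|+\|y\|=2\sqrt p\,\{1+O_p(p^{-1/2}+n^{-1})\}$. Hence
$$
\frac{\|y\|-\|x\|}{\sqrt p}=\frac1{2n}+O_p\big((pn)^{-1/2}+n^{-2}\big).\tag{B.1}
$$
The same expansion holds for $\|z_i\|-\|y\|$. For any two of these points, the component of one orthogonal to the other has squared length at least $(1-o_p(1))p/n$. So, with probability tending to one, all pairwise cosines lie in $[0,1-1/(4n)]$.

*Step 2: independent maxima.* Condition on the points. Each $g_j^Tx/\|x\|$ is standard normal, and the correlations across points are the cosines. For standard normal $Z,Z'$ with correlation $c\ge0$, and for $v>0$,
$$
P(Z>v,\,Z'>v)\le Q\big(v\sqrt{2/(1+c)}\big)\le Q(v)\,e^{-v^2(1-c)/4}.
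$$
Here we used that $Q(v)e^{v^2/2}$ is decreasing.

Now $mQ(\beta+s/\beta)\to e^{-s}$ and $\beta^2/n\to\infty$. So joint exceedances of such levels at two points have probability $o(1/m)$. Let $\xi(x)=\beta(G(x)/\|x\|-\beta)$. By Bonferroni's inequalities and independence across $j$, the variables $\xi(x),\xi(y),\xi(z_1),\dots,\xi(z_l)$ converge jointly to independent standard Gumbel variables. This is the independent case of Hüsler and Reiss (1989).

*Step 3: coverage.* By (B.1) and the choice of $m$,
$$
\frac\beta{\sqrt p}\{G(y)-G(x)\}=\frac{\beta^2}{2n}+\xi(y)-\xi(x)+o_p(1),
$$
and likewise for the pairs $(y,z_i)$. With probability tending to one, these differences are positive and all the values of $G$ lie in $(0,D)$. The differences of $G$ are then the Hausdorff distances. In particular, $R_n=(1+o_p(1))D/(4n)$.

Let $U_n$ be the posterior probability that $\rho(\phi,y)<R_n$. Its $l$th moment is the probability that $\rho(z_i,y)<R_n$ for all $i\le l$. In the limit, these events become $\xi(z_i)<2\xi(y)-\xi(x)$. Since $U_n$ is bounded, convergence of moments shows that it converges in law to $\exp(-E_2^2/E_1)$, where $E_1,E_2$ are independent standard exponential variables.

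The coverage event contains $\{U_n<1-\tau\}$ and is contained in $\{U_n\le1-\tau\}$. Its probability therefore tends to
$$
P(E_2>\sqrt{tE_1})=\int_0^\infty e^{-u-\sqrt{tu}}\,du\le1-\tfrac12\sqrt{\pi t}+\tfrac12t .
$$
For $\tau=0.05$, the last expression is below $0.83$.

*Step 4: choosing the model.* Given $(g_j)$, let $c_n$ be the $\omega$-average coverage. Let $d_n$ be the sum of $\omega(\Phi^c)$ and the $\omega$-average of $P_{\phi_0}(R_n\le D/n^2)$. We have shown that $Ec_n$ tends to the integral above and that $Ed_n\to0$. Choose $k_n\to\infty$ with $k_nEd_n\to0$. Any realizations with $c_n+k_nd_n\le E(c_n+k_nd_n)$ have the stated properties. ∎

### Proof of Lemma 3.1

Here $V=\sqrt n\,\bar U$. A draw from $\lambda_n$ is $W=W'/\bar\zeta$, where
$$
W'=n^{-1/2}\sum_i(\zeta_i-1)(U_i-\bar U)
$$
and the $\zeta_i$ are independent standard exponential variables with average $\bar\zeta$. This gives (i). Let $\hat\Sigma$ be the sample covariance with divisor $n$. Conditionally on the data, $W$ has mean zero and covariance $n\hat\Sigma/(n+1)$, which gives (ii).

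For (iii) we use two published bounds.

- If independent centered vectors $Z_i$ have a sum with identity covariance, then the law of the sum has $d_c\le Cp^{1/4}\sum_iE\|Z_i\|^3$ (Bentkus 2005).
- The $t$-neighborhood of the boundary of a convex set has $\gamma$-measure at most $Cp^{1/4}t$ (Ball 1993).

The first bound gives $d_c(\text{law of }V)=O(p^{7/4}/\sqrt n)$. The moment condition gives $\|\hat\Sigma-I\|_F=O_p(p/\sqrt n)$, so $\mathcal N(0,\hat\Sigma)$ approaches $\gamma$ in total variation. Applying the first bound conditionally to $\hat\Sigma^{-1/2}W'$, we find that the conditional law of $W'$ has $d_c=o_p(1)$.

Finally, $\|W-W'\|=O_p(\sqrt{p/n})=o_p(p^{-1/4})$. Inner and outer parallel sets of a convex set are convex, so the second bound yields $d_c(\lambda_n)=o_p(1)$. ∎

## C Proofs for Section 5

We use the error bound of Robinson (1975). Let $f_i$ be convex on $\Theta$, with $\sup_if_i(\bar\theta)\le-c<0$ for some $\bar\theta\in\Theta$. Then
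$$
\operatorname{dist}\big(\theta,\{\theta'\in\Theta:\sup_if_i(\theta')\le0\}\big)\le\frac{\operatorname{diam}\Theta}{c}\,\sup_if_i(\theta)_+\qquad(\theta\in\Theta).\tag{C.1}
$$
To see this, let $v=\sup_if_i(\theta)_+$, and move the fraction $v/(v+c)$ of the way from $\theta$ to $\bar\theta$.

Write $\mathbb B(z,r)$ for a closed ball. In the next two proofs, implicit constants depend only on $K$.

**Lemma C.1.** *Let Assumption 5.1 hold, let $r\le1/(6K^2)$, and let $\mathbb B(z,r)$ meet $\Phi_K$. There is a countable family of continuous convex functions $G_\theta$ on $\mathbb B(z,2r)$, uniformly bounded by $O(r)$, such that for all $x,y\in\mathbb B(z,2r)$,*
$$
\Big|\rho(x,y)-\sup_\theta|G_\theta(x)-G_\theta(y)|\Big|=O(r^2).
$$

*Proof.* For $\theta\in\Theta$, freeze the coefficient of $\phi$ at $(\theta,z)$:
$$
\Theta^\theta(x)=\{\theta'\in\Theta:\Psi_i(\theta',z)+\nabla_\phi\Psi_i(\theta,z)^T(x-z)\le0\text{ for all }i\}.
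$$
This correspondence has a convex graph, so $G_\theta(x)=\operatorname{dist}(\theta,\Theta^\theta(x))$ is convex in $x$.

On $\mathbb B(z,2r)$, both the original system and the frozen systems have a Slater point with margin at least $1/K-3Kr\ge1/(2K)$. By (C.1), $\Theta(x)$ and $\Theta^\theta(x)$ are Lipschitz in $x$ for the Hausdorff distance. Both equal $\Theta(z)$ at $x=z$.

Let $\mathcal T$ be the union of the sets $\Theta(x)$ over $x\in\mathbb B(z,2r)$. Then
$$
\rho(x,y)=\sup_{\theta\in\mathcal T}|\operatorname{dist}(\theta,\Theta(x))-\operatorname{dist}(\theta,\Theta(y))|,
$$
and the supremum may be restricted to a countable dense subset of $\mathcal T$.

For $\theta\in\mathcal T$, the nearest points to $\theta$ in $\Theta(x)$ and in $\Theta^\theta(x)$ are within $O(r)$ of $\theta$. At such points, the original and frozen constraint functions differ by $O(r^2)$, uniformly in $i$. Applying (C.1) to each system gives $|G_\theta(x)-\operatorname{dist}(\theta,\Theta(x))|=O(r^2)$. ∎

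### Proof of Theorem 5.1

Put
$$
\alpha=\Big(\frac{p^5(\log n)^8}{n}\Big)^{1/4}\to0,\qquad r^2=\frac{\alpha}{\sqrt{pn}},\qquad\eta=\sqrt{\alpha/n}.
$$
Fix a ball $\mathbb B(z,r)$ that meets $\Phi_K$. Let $\rho'$ be the distance generated by the functions of Lemma C.1. Apply Proposition A.1 to $\rho'$, with domain $\mathbb B(z,2r)$, with $D$ a sufficiently large multiple of $r$, and with the uniform weight on $\mathbb B(z,r)$. This weight has variation $p/r$, and $\Lambda=O(\log n)$. Thus $(p/r)^2\Lambda^4/n=O(\alpha)$, and the proposition holds with $e=O(\alpha^{1/24}+\Delta_n)$.

Take a non-exceptional $x\in\mathbb B(z,r)$. Since $F_x(D)\ge1-e$, the event $\rho'=\infty$ has sampling probability at most $2e$. Its posterior probability is also at most $2e$, except on an event of probability at most $e$. Where $\rho'$ is finite, $|\rho-\rho'|=O(r^2)=o(\eta)$.

By (A.2), a shift of size $O(r^2)$ changes $F_x$ on $[2\eta,\infty)$ by $O(\sqrt p\,r^2/\eta)=O(\sqrt\alpha)$. So Lemma B.1 applies to the true distance $\rho$, with tolerance $2\eta$ and error $O(e+\sqrt\alpha)$. This proves (5.1) at $x$, for some $e_n\to0$ that does not depend on $z$ or on the model.

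Let $\mathcal E$ be the set of points of $\Phi_K$ at which (5.1) fails. We have shown that it fills at most a fraction $e$ of every ball of radius $r$. Averaging over centers $z\sim\omega$ and using (A.3) gives $\omega(\mathcal E)\le e+rJ\to0$. Enlarging $e_n$ completes the proof. ∎

### Proof of Theorem 5.2

By (C.1), the map $\phi\mapsto S_\phi(\cdot)$ is locally Lipschitz in the supremum norm on the open set where Slater's condition holds. Kirchheim (1994) proved the following for any Lipschitz map $f$ from $\mathbb R^p$ to a Banach space. At almost every $\phi_0$ there is a seminorm such that
$$
\|f(x)-f(y)\|=\|x-y\|_{\phi_0}+o(\|x-\phi_0\|+\|y-\phi_0\|).
$$
It applies to our map after covering the open set by countably many closed balls and composing with the projection onto each ball. At such a $\phi_0$,
$$
\sqrt nR_n=\|\sqrt n(\hat\phi-\phi_0)\|_{\phi_0}+o_p(1),\qquad\sqrt n\rho(\phi,\hat\phi)=\|\sqrt n(\phi-\hat\phi)\|_{\phi_0}+o_p(1),
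$$
where the second statement is under the joint law of the data and the posterior draw. Both limit laws follow.

A nonzero seminorm of a nondegenerate normal vector has a continuous distribution function that is strictly increasing on $(0,\infty)$. Hence $\sqrt nq_\tau$ converges in probability to its $(1-\tau)$-quantile, and the coverage tends to $1-\tau$. ∎

## References

Ambrosio, L., Fusco, N. and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press.

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete and Computational Geometry* 10.

Belloni, A., Bugni, F. and Chernozhukov, V. (2018). Subvector inference in partially identified models with many moment inequalities. arXiv:1806.11466.

Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory of Probability and Its Applications* 49.

Beran, R. (1997). Diagnosing bootstrap success. *Annals of the Institute of Statistical Mathematics* 49.

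Chen, X., Christensen, T. and Tamer, E. (2018). Monte Carlo confidence sets for identified sets. *Econometrica* 86.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability* 45.

Cho, J. and Russell, T. (2024). Simple inference on functionals of set-identified parameters defined by linear moments. *Journal of Business and Economic Statistics* 42.

Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probability Theory and Related Fields* 95.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Review of Economic Studies* 86.

Gafarov, B. (2019). Simple subvector inference on sharp identified set in affine models. arXiv:1904.00111.

Giacomini, R. and Kitagawa, T. (2021). Robust Bayesian inference for set-identified models. *Econometrica* 89.

Golse, F., Lions, P.-L., Perthame, B. and Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. *Journal of Functional Analysis* 76.

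Hong, H. and Li, J. (2018). The numerical delta method. *Journal of Econometrics* 206.

Hüsler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. *Statistics and Probability Letters* 7.

Kirchheim, B. (1994). Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. *Proceedings of the American Mathematical Society* 121.

Kitagawa, T., Montiel Olea, J. L., Payne, J. and Velez, A. (2020). Posterior distribution of nondifferentiable functions. *Journal of Econometrics* 217.

Kline, B. and Tamer, E. (2016). Bayesian inference in a class of partially identified models. *Quantitative Economics* 7.

Liao, Y. and Simoni, A. (2013). Semi-parametric Bayesian partially identified models based on support function. arXiv:1212.3267.

Liao, Y. and Simoni, A. (2019). Bayesian inference for partially identified smooth convex models. *Journal of Econometrics* 211.

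Lions, P.-L., Perthame, B. and Tadmor, E. (1994). A kinetic formulation of multidimensional scalar conservation laws and related equations. *Journal of the American Mathematical Society* 7.

Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap. *Annals of Statistics* 15.

Moon, H. R. and Schorfheide, F. (2012). Bayesian and frequentist inference in partially identified models. *Econometrica* 80.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.

Putter, H. and van Zwet, W. R. (1996). Resampling: consistency of substitution estimators. *Annals of Statistics* 24.

Robinson, S. M. (1975). An application of error bounds for convex programming in a linear space. *SIAM Journal on Control* 13.

Spielman, D. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *Journal of the ACM* 51.

Tamer, E. and Walker, C. D. (2026). Nonparametric Bayesian inference for partially identified discrete response models. arXiv:2608.25814.
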